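# Top-$m$ identification for linear bandits beyond gap indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $(\varepsilon,m,\delta)$-PAC identification of the $m$ best of $K$ arms in a linear bandit. Gap-index algorithms such as $m$-LinGapE pay for comparing their answer with all the other arms. We show that this can be polynomially suboptimal: when $r$ of the $m$ best arms are within $\varepsilon/4$ of the $m$-th, the contribution of the other $K-m$ arms to the coefficient of $\ln(1/\delta)$ can be divided by $r$. Our first algorithm attains the optimal coefficient for all features, with an explicit remainder. Our second runs in polynomial time and can gain a factor $\sqrt K$, up to logarithms, even at fixed $\delta$. A new lower bound shows that it is nearly instance-optimal on regular classical bandits. We also prove that attaining the optimal coefficient for all features, with a polynomial remainder, is NP-hard.

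## 1 INTRODUCTION

In pure exploration, an agent samples $K$ unknown distributions, called arms, until it can answer a question about them. We consider *Top-$m$ identification* in a *linear bandit*, where arm $a$ has mean $\mu_a=\theta^\top x_a$ for a known $x_a\in\mathbb R^N$ and an unknown $\theta$. The agent must return $m$ arms, none of which is more than $\varepsilon$ below the $m$-th largest mean. It may fail with probability $\delta$, and it aims for a small *sample complexity* $\tau$.

Réda et al. (2021a) introduced this problem for drug repurposing. Their main result (Theorem 2) bounds the sample complexity of $m$-LinGapE by a quantity of order $H(\ln(1/\delta)+N\ln\tau)$, where $H$ is the cost of comparing arms in pairs. In a large drug library, however, many candidates may be nearly equivalent, and most of these comparisons are then unnecessary. An answer is wrong only if *$m$ different arms* beat one of its members by more than $\varepsilon$. To detect a wrong answer, it suffices to find one of these witnesses.

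**Related work.** In classical bandits, LUCB (Kalyanakrishnan et al., 2012) and UGapE (Gabillon et al., 2012) have bounds proportional to a sum of $K$ inverse squared gaps. This sum is nearly optimal for $\varepsilon=0$ (Chen et al., 2017; Simchowitz et al., 2017), and sharper results exist for $m=1$ (Aronow et al., 2026). In linear bandits, Xu et al. (2018), Fiez et al. (2019) and Jourdan and Degenne (2022) treat $m=1$. Réda et al. (2021b) obtain asymptotic optimality for Top-$m$ with $\varepsilon=0$.

For $\varepsilon>0$, several answers can be correct. Degenne and Koolen (2019) express the optimal coefficient of $\ln(1/\delta)$ as the value of a game and attain it with Sticky Track-and-Stop. Poiani et al. (2025) give finite-confidence bounds for that algorithm, with remainders polynomial in $K$. To our knowledge, the order of this value was not known for Top-$m$ with $m>1$ and $\varepsilon>0$.

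Subsampling the arms is known to help when only a few of the $m$ best are requested (Roy Chaudhuri and Kalyanakrishnan, 2017, 2019), or when no stopping certificate is required (Katz-Samuels and Jamieson, 2020). We use it to certify a full answer.

**Contributions.** We propose two algorithms, LinReplicate and LinAudit, and bound their expected sample complexity in Theorem 2. Up to a universal constant, the leading coefficient of LinReplicate is at most both constants of $m$-LinGapE, and it can be polynomially smaller. LinAudit extends the gain to fixed $\delta$. Theorem 3 gives a nearly matching lower bound for classical bandits. Section 5 shows that no valid choice of gap indices can achieve these rates.

**Notation.** We write $u\lesssim v$ if $u\le Cv$ for a universal $C$, and $u\asymp v$ if also $v\lesssim u$. For an allocation $w\in\mathbb R_+^K$, let
$$|w|=\sum_aw_a,\quad V(w)=\sum_aw_ax_ax_a^\top,\quad \|u\|_w^2=u^\top V(w)u,\quad \|y\|_w^*=\sup_{\|u\|_w\le1}u^\top y .$$
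For $A\subseteq[K]$ and positive scales $(h_a)$, let
$$|u|_{A,h}=\max_{a,b\in A}\frac{|u^\top(x_a-x_b)|}{h_a+h_b}.$$
We omit $A$ when $A=[K]$. A *sample at rate $p$* keeps each arm independently with probability $p$, and $P_p$ denotes such a sample of $[K]$.

## 2 SETTING

We assume without loss of generality that the features span $\mathbb R^N$. No bound on $\theta$ is needed. Pulling arm $a$ returns $\mu_a$ plus a noise that is $1$-sub-Gaussian given the past; other variances follow by rescaling. For the analysis, we sort the arms so that $\mu_1\ge\dots\ge\mu_K$.

Fix $1\le m<K$, $\varepsilon\ge0$ and $\delta\le1/e$, and put
$$L=\ln(1/\delta),\qquad \kappa=\min(N,\ln K).$$
If $\varepsilon=0$, we assume that $\mu_m>\mu_{m+1}$ and that the features are distinct. An *answer* is a set $J$ of $m$ arms. It is *correct* if $\mu_j\ge\mu_m-\varepsilon$ for all $j\in J$. An algorithm is *$(\varepsilon,m,\delta)$-PAC* if, on every instance, it stops almost surely and its answer $\hat J$ is correct with probability at least $1-\delta$.

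**Pairwise complexity.** Let $g_a=\varepsilon+\max(\mu_a-\mu_{m+1},\mu_m-\mu_a)$. The two constants of $m$-LinGapE are
$$H^{(1)}=4\sum_a\max\Big(\varepsilon,\frac{g_a}3\Big)^{-2},\qquad H^{(2)}=\sum_a\max_{i,j}\frac{|w_a^*(i,j)|}{\max(\varepsilon,g_i/3,g_j/3)^2},$$
where $w^*(i,j)$ has minimal $\ell_1$ norm subject to $\sum_aw_a^*(i,j)x_a=x_i-x_j$. We measure the cost of comparing the arms of a set $A$ at scales $h$ by
$$\rho(A,h)=\min\big\{|w|:\ \|x_a-x_b\|_w^*\le h_a+h_b\ \text{ for all }a,b\in A\big\},$$
and we write $\rho=\rho([K],g)$. Taking $w_a=h_a^{-2}$ on $A$ shows that $\rho(A,h)\le\sum_{a\in A}h_a^{-2}$. To account for rounding, we also use
$$c(A,h)=\min\Big\{\rho(A,h)+N,\ \sum_{a\in A}(1+h_a^{-2})\Big\}.$$

**Characteristic time.** For $\eta\ge0$, let $\mathrm{Alt}_\eta(J)$ be the set of $\theta'$ for which there are $j\in J$ and $I\subseteq[K]\setminus\{j\}$ with $|I|=m$ and
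$$\theta'^\top(x_i-x_j)>\varepsilon-\eta(g_i+g_j)\quad\text{for all }i\in I.\tag{1}$$
Thus $\mathrm{Alt}_0(J)$ is exactly the set of parameters for which $J$ is wrong. Define
$$T_\eta=\min_{J,w}\big\{|w|:\ \|\theta-\theta'\|_w^2\ge2\ \text{ for all }\theta'\in\mathrm{Alt}_\eta(J)\big\}.$$
With standard Gaussian noise, every family of PAC algorithms satisfies $\liminf_{\delta\to0}\mathbb E[\tau]/L\ge T_0$ (Degenne and Koolen, 2019, Theorem 1).

**Arms near the boundary.** For $\varepsilon>0$, let
$$r=\#\{a\le m:\mu_a\le\mu_m+\varepsilon/4\},\qquad s=\#\{a>m:\mu_a\ge\mu_m-\varepsilon/4\}.$$
Define $\bar r$ and $\bar s$ in the same way, with $\varepsilon$ in place of $\varepsilon/4$. Finally, let
$$d_a=\varepsilon+|\mu_a-\mu_m|,\qquad H_{\rm top}=\sum_{a\le m}d_a^{-2},\qquad H_{\rm low}=\sum_{a>m}d_a^{-2}.$$
Several answers are correct exactly when $\bar s\ge1$. In that case $d\le g\le2d$, so $H^{(1)}\asymp H_{\rm top}+H_{\rm low}$.

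**Remark 1.** The *classical Gaussian bandit* is the case where the features form the canonical basis of $\mathbb R^K$ and the noise is standard Gaussian.

## 3 GUESS-AND-CHECK ALGORITHMS

Both algorithms guess an answer at moderate confidence and then check it on fresh samples, following the scheme of Karnin (2016). Each least-squares estimate below uses only the current batch of pulls.

### 3.1 Estimating the gaps

We use the following consequence of Allen-Zhu et al. (2021, Theorem 2.1), applied to $(1+\eta)w$. For every $w$ and $\eta\in(0,1]$, one can compute in polynomial time an integer allocation $n$ with
$$V(n)\succeq V(w),\qquad |n|\le(1+\eta)|w|+O(N/\eta^2).\tag{2}$$

Let $n(A,h)$ be the cheaper of two allocations. The first pulls each $a\in A$ exactly $\lceil h_a^{-2}\rceil$ times. The second solves the semidefinite program $\rho(A,h)$ within a factor 2 and rounds it by (2) with $\eta=1$. Let $\texttt{Batch}(A,h,\eta,\gamma)$ consist of $\lceil16(\kappa+\ln(1/\gamma))/\eta^2\rceil$ copies of $n(A,h)$. Throughout, $\eta\le1$ and $\gamma\le1/e$.

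**Lemma 1.** *This batch has size $\lesssim\eta^{-2}(\kappa+\ln(1/\gamma))\,c(A,h)$. For any batch containing it, the least-squares estimate satisfies $|\hat\theta-\theta|_{A,h}\le\eta$ with probability at least $1-\gamma$.* (Proof in Appendix D.)

The next routine combines accept-reject elimination (Bubeck et al., 2013) with experimental design (Fiez et al., 2019).

> **Routine** $\texttt{Gaps}(A,m',\eta,\gamma)$, for $m'\in\{m,m+1\}$ and $|A|\ge m'$.
>
> Set $A_0=A$ and $k=0$. For $i=0,1,\dots$, with $e_i=2^{-i}$:
> 1. Set $h_a=e_i/4$ for $a\in A_i$. Pull $\texttt{Batch}\big(A_i,h,\frac12,\frac{\gamma}{4(i+1)^2}\big)$ and compute the estimates $\hat\mu_a$.
> 2. Let $\hat v\ge\hat v'$ be the estimates of ranks $m-k$ and $m'-k$ in $A_i$. If $\varepsilon+\hat v-\hat v'>e_i/2$, leave the loop.
> 3. Form $A_{i+1}$ by removing the arms with $\varepsilon+\max(\hat\mu_a-\hat v',\hat v-\hat\mu_a)>e_i$. Add to $k$ the number of removed arms with $\hat\mu_a>\hat v$.
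>
> Pull the *final batch* $\texttt{Batch}(A,h,\eta,\gamma/2)$. Return its estimate $\hat\theta$ and $h$.

**Lemma 2.** *Let $v\ge v'$ be the means of ranks $m$ and $m'$ in $A$, and assume $\varepsilon+v-v'>0$. Put*
$$g_a^A=\varepsilon+\max(\mu_a-v',v-\mu_a),\qquad \ell_A=\ln\Big(e+\frac1{\varepsilon+v-v'}\Big).$$
*With probability at least $1-\gamma$, the output satisfies $h\le g^A$ and $|\hat\theta-\theta|_{A,h}\le\eta$, and the number of pulls is*
$$\lesssim(\ell_A+\eta^{-2})\big(\kappa+\ln(\ell_A/\gamma)\big)\,c(A,g^A).$$
(Proof in Appendix D.)

We call a run *accurate* when these conclusions hold. A run with a *cap* is interrupted just before it would exceed that number of pulls. Accuracy always refers to the uninterrupted run.

### 3.2 LinReplicate and LinAudit

LinReplicate accepts its guess when a second estimate of $\theta$ agrees with the first. The second design is chosen so that agreement is unlikely whenever the guess is wrong.

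> **Algorithm 1: LinReplicate**, with parameter $\eta\in(0,1/16]$.
>
> For $t=1,2,\dots$, with $L_t=\ln(2t^2/\delta)$:
> 1. Run $\texttt{Gaps}([K],m+1,\eta/3,1/(16L_t))$ with cap $2^t$. If it is interrupted, go to the next round. Otherwise let $\mathcal B=\{u:|u-\hat\theta|_h\le2\eta/3\}$.
> 2. Find $(J,w)$ minimizing $|w|$ subject to $\|u-\theta'\|_w^2\ge2$ for all $u\in\mathcal B$ and $\theta'\in\mathrm{Alt}_0(J)$. If there is none, or if $|w|+N/\eta^2>2^t$, go to the next round.
> 3. Pull the rounding (2) of $L_tw$, together with a new copy of the final batch of step 1. If the resulting estimate $\tilde\theta$ lies in $\mathcal B$, return $J$.

LinAudit sets aside the arms that are clearly above the boundary. It then looks for witnesses in random samples of the remaining arms.

> **Algorithm 2: LinAudit**, for $\varepsilon>0$.
>
> Let $R=1+\lceil\log_2K\rceil$ and $n_t=\lceil50\ln(2Rt^2/\delta)\rceil$. For $t=1,2,\dots$ and each $p\in\{1,\frac12,\dots,2^{1-R}\}$, make the following attempt.
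> 1. Sample $Q\subseteq[K]$ at rate $p$ and run $\texttt{Gaps}(Q,m,0.01,0.01)$ with cap $2^t$. Abandon the attempt if $|Q|<m$ or if the run is interrupted.
> 2. Let $J$ be the $m$ arms of $Q$ with the largest estimates, and let $\hat v$ be the smallest estimate in $J$. Set $D=\{j\in J:\hat\mu_j>\hat v+0.6\varepsilon\}$.
> 3. Perform $n_t$ audits. An audit samples $P\subseteq[K]\setminus D$ at rate $1/(m-|D|)$ and runs $\texttt{Gaps}(J\cup P,m,0.01,0.01)$ with cap $2^t/n_t$. It *passes* if the run finishes with an output $(\tilde\theta,\tilde h)$ such that
> $$\tilde\theta^\top(x_a-x_j)+0.01(\tilde h_a+\tilde h_j)\le\varepsilon\quad\text{for all }a\in P,\ j\in J.\tag{3}$$
> 4. If at least half of the audits pass, return $J$.

LinAudit only needs least squares, semidefinite programming and the rounding (2). Its running time is therefore polynomial in the input size, $L$ and the number of pulls. Neither algorithm needs to know $r$ or $s$.

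## 4 THEORETICAL GUARANTEES

### 4.1 Correctness

**Theorem 1.** *LinReplicate and LinAudit are $(\varepsilon,m,\delta)$-PAC.*

*Proof.* Almost sure termination follows from Theorem 2. For the error probability, we condition on the past and on a wrong guess $J$.

*LinReplicate.* We use the separating-hyperplane argument for convex hypotheses (see Goldenshluger et al., 2015). Let $n$ be the batch of step 3 and let $M=V(n)^{1/2}$. Since $\theta\in\mathrm{Alt}_0(J)$, the convex set $M(\mathcal B-\theta)$ is at distance at least $\sqrt{2L_t}$ from the origin. Hence some unit vector $z$ satisfies $z^\top M(u-\theta)\ge\sqrt{2L_t}$ for all $u\in\mathcal B$. The variable $z^\top M(\tilde\theta-\theta)$ is $1$-sub-Gaussian, so
$$\mathbb P(\tilde\theta\in\mathcal B)\le e^{-L_t}=\delta/(2t^2).$$

*LinAudit.* Some $j\in J$ is beaten by more than $\varepsilon$ by $m$ arms, and at least $m-|D|$ of these lie outside $D$. The sample $P$ contains one of them with probability at least $1-1/e$. If it does and the run is accurate, (3) fails. Each audit thus passes with conditional probability at most $1/e+0.01<0.4$. By the Azuma–Hoeffding inequality, $J$ is returned with probability at most $e^{-n_t/50}\le\delta/(2Rt^2)$.

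In both cases, the sum over all guesses is at most $\delta$. ∎

### 4.2 Sample complexity results

For $\varepsilon>0$, define
$$\Gamma(p)=\max_{J\text{ correct}}\mathbb E\big[c(J\cup P_p,d)\big],\qquad p_*=\begin{cases}\min\big(1,\frac{40m}{m+s}\big)&\text{if }r\ge3m/4,\\ 1&\text{otherwise.}\end{cases}$$
So $\Gamma(p)$ is the cost of comparing a correct answer with a random fraction $p$ of the arms.

**Theorem 2.** *The following bounds hold for every instance and every $\delta\le1/e$.*

**(i)** *Let $\ell=\ln(e+1/\min_ag_a)$ and $\Lambda=\kappa+\ln(\ell L/\eta)$. LinReplicate satisfies*
$$\mathbb E[\tau]\le(1+\eta)\,T_\eta L+O\big((\ell+\eta^{-2})\,\Lambda\,(\rho+N)\big).$$

**(ii)** *Let $\varepsilon>0$ and $\ell_\varepsilon=\ln(e+1/\varepsilon)$. LinAudit satisfies*
$$\mathbb E[\tau]\lesssim\ell_\varepsilon\ln^3(K\ell_\varepsilon)\,\big(\Gamma(1/r)\,L+\Gamma(p_*)\big).$$

The next result makes these constants explicit. It is proved in Appendix A.

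**Proposition 1.** *Let $0\le\eta\le1/16$.*

- **(a)** $T_\eta\le32\rho$ *and* $\rho\le\min(H^{(1)}/4,\ 2H^{(2)})$.
- **(b)** *If $\varepsilon>0$ and $\bar s\ge1$, then*
$$T_\eta\le256\,\mathbb E\big[\rho([m]\cup P_{1/r},d)\big]\le256\,\big(H_{\rm top}+H_{\rm low}/r\big).$$
- **(c)** $T_\eta\to T_0$ *as* $\eta\to0$.
- **(d)** *If $\varepsilon>0$, then*
$$\Gamma(p)\le m+\min\big(m/\varepsilon^2,\ H_{\rm top}+\bar s/\varepsilon^2\big)+p\,(K+H_{\rm top}+H_{\rm low}).$$

With $\eta=\min(1/16,L^{-1/3})$, parts (i) and (c) give $\limsup_{\delta\to0}\mathbb E[\tau]/L\le T_0$. LinReplicate is then asymptotically optimal. At finite confidence we have the following lower bound, proved in Appendix C.

**Theorem 3.** *Consider a classical Gaussian bandit with $\varepsilon>0$ and $\bar s\ge1$, and let $\delta\le2^{-32}$. On average over relabelings of the arms, every $(\varepsilon,m,\delta)$-PAC algorithm satisfies*
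$$\mathbb E[\tau]\gtrsim\Big(H_{\rm top}+\frac{H_{\rm low}}{\bar r}\Big)L+\frac{\bar r}{\bar r+\bar s}\cdot\frac{H_{\rm low}}{\ln K}.$$

Call an instance *$c_0$-regular* if all of the following hold:

- $\bar s\ge1$ and $\max_ad_a\le c_0$;
- $\bar r\le c_0r$ and $\bar r+\bar s\le c_0(r+s)$;
- $r\ge3m/4$ or $\bar s\le c_0r$.

**Corollary 1.** *Let*
$$\Psi=\Big(H_{\rm top}+\frac{H_{\rm low}}r\Big)L+\frac r{r+s}H_{\rm low}.$$
*On a $c_0$-regular instance with arbitrary features, LinAudit has $\mathbb E[\tau]=O(\Psi\,\ell_\varepsilon\ln^3(K\ell_\varepsilon))$. On a $c_0$-regular instance in the setting of Theorem 3, every PAC algorithm has $\mathbb E[\tau]=\Omega(\Psi/\ln K)$. The constants depend only on $c_0$.*

*Proof.* We have $H_{\rm top}\gtrsim r/\varepsilon^2$. In either case of the last regularity condition, the minimum in (d) is therefore $O(H_{\rm top})$, and $p_*=O(r/(r+s))$. Since $d_a\le c_0$, we also have $m=O(H_{\rm top})$ and $K=O(H_{\rm top}+H_{\rm low})$. Now apply Theorems 2(ii) and 3. ∎

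Table 1 summarizes the upper bounds.

| Algorithm | Sample complexity bound |
|---|---|
| $m$-LinGapE | order $H^{(k)}(L+N\ln\tau)+K$ for $k\in\{1,2\}$, with probability $1-\delta$ |
| Sticky Track-and-Stop | $T_0L+o(L)$, with a remainder polynomial in $K$ |
| **LinReplicate** | $(1+\eta)T_\eta L+\tilde O((\rho+N)/\eta^2)$ |
| **LinAudit** | $\tilde O(\Gamma(1/r)L+\Gamma(p_*))$ |

*Table 1: New algorithms are in bold. The notation $\tilde O$ hides the logarithms of Theorem 2.*

### 4.3 Sketch of proof

The full proof of Theorem 2 is in Appendix B.

For (i), accuracy places $\mathcal B$ inside $\{u:|u-\theta|_g\le\eta\}$, so the optimal design for $T_\eta$ is feasible in step 2. Rejecting a wrong guess involves a single hyperplane and needs no union bound. Accepting a good guess needs a union bound over pairs, but only at moderate confidence. This is why $L$ multiplies $T_\eta$, while $\rho$ appears only in the remainder.

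For (ii), a sample at rate about $p_*$ contains $m$ arms near or above the boundary. The audits then run at rate at most $1/r$. A wrong guess passes each audit with probability below $0.4$, and a good guess passes with probability at least $0.64$. About $L$ audits separate the two cases.

### 4.4 Discussion

Compared with $m$-LinGapE, the coefficient $H^{(1)}\asymp H_{\rm top}+H_{\rm low}$ becomes at most of order $H_{\rm top}+H_{\rm low}/r$, and the features can reduce it further. In the classical case with $\bar s\ge1$, letting $\delta\to0$ in Theorem 3 gives
$$H_{\rm top}+H_{\rm low}/\bar r\ \lesssim\ T_0\ \lesssim\ H_{\rm top}+H_{\rm low}/r .$$

Our bounds hold in expectation. To keep the high-probability bound of Réda et al. (2021a) as well, under their assumptions, one can alternate pulls between $m$-LinGapE and our algorithm, each run at risk $\delta/2$. Both guarantees then hold up to a constant factor.

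Step 2 of LinReplicate is not efficient. The next result, proved in Appendix C, shows that this cannot be repaired for general features. Call an algorithm *efficient* if each decision takes time polynomial in the input size, $L$ and the number of past pulls.

**Proposition 2.** *Fix $\eta\in[0,1/16]$ and $\alpha\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient PAC algorithm satisfies*
$$\mathbb E[\tau]\le f\,T_\eta L+\mathrm{poly}(K,N,1/\varepsilon)\,L^{\alpha}$$
*on all instances with $\varepsilon>0$. This holds even if $f$ is an arbitrary finite function of the instance.*

## 5 STUDY OF INSTANCES

**Flat instances.** The gain does not come from slack in the analysis of $m$-LinGapE. Both stopping rules of Réda et al. (2021a) require that, for some arm $j$, at least $K-m$ arms $i\ne j$ have gap index $B_{i,j}(\tau)\le\varepsilon$. Call indices *valid* if, for every $\theta$, with probability at least $1-\delta$ we have $B_{i,j}(t)\ge\mu_i-\mu_j$ for all $i,j,t$.

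**Proposition 3.** *Let $\varepsilon>0$, $2\le m\le K/2$ and $\mu_1-\mu_K\le\varepsilon/4$, with standard Gaussian noise. Suppose that the features are unit vectors with $\sum_ax_ax_a^\top=\frac KNI_N$ and $|x_a^\top x_b|\le1/m$ for $a\ne b$.*

- **(a)** *For $\eta\le1/16$, we have $T_\eta\le(32m+64N/m)/\varepsilon^2$.*
- **(b)** *Any PAC algorithm that stops as above with valid indices has $\mathbb E[\tau]\ge N(L-2\ln2)/(16\varepsilon^2)$, whatever its sampling rule.*

The proof is in Appendix C. We give two examples, both with $\varepsilon\le1$.

For canonical features and $m=\lfloor\sqrt K\rfloor$, gap-index algorithms need $\Omega(KL/\varepsilon^2)$ pulls. LinAudit needs $\tilde O(\sqrt K\,L/\varepsilon^2)$. This separation already holds at $\delta=0.05$.

For $N=4^k$, there are $N/2+1$ orthonormal bases of $\mathbb R^N$ such that vectors from different bases have inner products $\pm N^{-1/2}$ (Calderbank et al., 1997). Take their union as features, and take $m=\sqrt N$. The coefficient of $L$ is then $\Omega(N/\varepsilon^2)$ for gap-index algorithms and $O(\sqrt N/\varepsilon^2)$ for LinReplicate. Here $H_{\rm low}/r\asymp N^{3/2}/\varepsilon^2$, so this gain relies on the features as well.

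**Evenly spaced means.** Let $\mu_a=1-a/K$, with $16/K\le\varepsilon\le1$ and $m\le K/2$. Then $r=\min(m,1+\lfloor\varepsilon K/4\rfloor)$ and $s=\lfloor\varepsilon K/4\rfloor$, and the instance is $5$-regular. For $m\le\varepsilon K/4$,
$$H^{(1)}\asymp\frac K\varepsilon,\qquad\text{whereas}\qquad\Psi\asymp\Big(\frac m{\varepsilon^2}+\frac K{m\varepsilon}\Big)L .$$
In the classical model, and up to logarithms, asking for more arms therefore makes the problem easier until $m\asymp\sqrt{\varepsilon K}$.

## 6 DISCUSSION

For $\varepsilon>0$ and $m>1$, the cost of pairwise comparisons can exceed the complexity of Top-$m$ identification by a polynomial factor. Our bounds are exact as $\delta\to0$ for all features. At fixed $\delta$, we prove tightness up to logarithms only for regular classical instances, and a characterization for general features remains open. We have not optimized the numerical constants or evaluated the algorithms empirically.

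## A COMPARING COMPLEXITY CONSTANTS

We prove Proposition 1. In (a) and (b), take $J=[m]$ and $\theta'\in\mathrm{Alt}_\eta(J)$, with $(j,I)$ as in (1). Put $u=\theta'-\theta$.

**(a)** The set $I$ contains some $i>m$, and $\varepsilon+\mu_j-\mu_i\ge\max(g_i,g_j)$. Hence $u^\top(x_i-x_j)\ge(g_i+g_j)/4$. The optimal allocation $w$ for $\rho$ then has $\|u\|_w\ge1/4$, so $32w$ is feasible for $T_\eta$.

Next, $\rho\le\sum_ag_a^{-2}\le H^{(1)}/4$. Finally, let $w_a=2\max_{i,j}|w_a^*(i,j)|/(g_i+g_j)^2$, so that $|w|\le2H^{(2)}$. By Cauchy–Schwarz and $\|w^*(i,j)\|_1\le2$,
$$(\|x_i-x_j\|_w^*)^2\le\sum_{a:w_a>0}\frac{w_a^*(i,j)^2}{w_a}\le(g_i+g_j)^2 .$$
Thus $\rho\le 2H^{(2)}$.

**(b)** At least $r$ arms $i\in I$ have $i>m-r$, and so $\mu_i\le\mu_m+\varepsilon/4$. For each of them,
$$\varepsilon+\mu_j-\mu_i\ge\varepsilon/2+|\mu_j-\mu_m|+|\mu_i-\mu_m|\ge(d_i+d_j)/4 .$$
Since $g\le2d$, inequality (1) gives $u^\top(x_i-x_j)\ge(d_i+d_j)/8$.

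Let $P=P_{1/r}$, let $w_P$ be optimal for $\rho([m]\cup P,d)$, and set $w=\mathbb E[w_P]$. With probability at least $1-1/e>1/2$, the set $P$ contains one of these $r$ arms, and then $\|u\|_{w_P}\ge1/8$. So $\|u\|_w^2=\mathbb E\|u\|_{w_P}^2\ge1/128$, and $256w$ is feasible. The second inequality follows from $\rho(A,d)\le\sum_{a\in A}d_a^{-2}$.

**(c)** Clearly $T_\eta\ge T_0$. Let $(J,w)$ be optimal for $T_0$. Then $J$ is correct, since $\theta\notin\mathrm{Alt}_0(J)$. Fix $\xi>0$ and let $w'=(1+\xi)w+\xi\mathbf 1$. It suffices to show that $(J,w')$ is feasible for all small $\eta$.

Suppose not. Then there are $\eta_n\to0$ and $\theta_n\in\mathrm{Alt}_{\eta_n}(J)$ with $\|\theta_n-\theta\|_{w'}^2<2$. As $V(w')\succ0$, a subsequence with fixed $(j,I)$ converges to some $\theta'$. This limit satisfies $\|\theta'-\theta\|_w^2\le2/(1+\xi)$ and $\theta'^\top(x_i-x_j)\ge\varepsilon$ for all $i\in I$.

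If $\varepsilon>0$, then $(1+\zeta)\theta'\in\mathrm{Alt}_0(J)$ for all $\zeta>0$. If $\varepsilon=0$, pick $i\in I\setminus J$. The features are distinct, so an arbitrarily small perturbation of $\theta'$ makes all means distinct and puts $i$ above $j$, which makes $J$ wrong. In both cases $\theta'$ is in the closure of $\mathrm{Alt}_0(J)$. This contradicts the feasibility of $w$.

**(d)** For a correct $J$, we have $\sum_{a\in J}d_a^{-2}\le\min(m/\varepsilon^2,H_{\rm top}+\bar s/\varepsilon^2)$. Now use the second term in the definition of $c$. ∎

## B UPPER BOUNDS

### B.1 Proof of Theorem 2(i)

Call round $t$ *bad* if its run of $\texttt{Gaps}$ is inaccurate, or if it reaches step 3 and $|\tilde\theta-\theta|_h>\eta/3$. By Lemmas 1 and 2, this has conditional probability at most $1/(8L_t)$. Because of the caps, every round uses $O(L_t2^t)$ pulls.

Consider a round that is not bad and completes step 1. Every $u\in\mathcal B$ satisfies $|u-\theta|_g\le|u-\theta|_h\le\eta$. Hence, for any answer $J$,
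$$\theta'\in\mathrm{Alt}_0(J)\ \Longrightarrow\ \theta''=\theta'-(u-\theta)\in\mathrm{Alt}_\eta(J).$$
Since $u-\theta'=\theta-\theta''$, an optimal pair for $T_\eta$ is feasible in step 2, and so $|w|\le T_\eta$. If step 3 is reached, then $|\tilde\theta-\hat\theta|_h\le2\eta/3$ and the algorithm stops. Therefore a round that is not bad uses $O(2^t)$ pulls, plus at most $(1+\eta)T_\eta L_t$ if it is the last round.

Let $B=C(\ell+\eta^{-2})\Lambda(\rho+N)$ for a large constant $C$, and let $t_0=\lceil\log_2B\rceil$. By Lemma 3 (Appendix D), $\rho\le Ne^{2\ell}$. Also $\ln N\le\kappa$, since $N\le K$. Hence $\ln t_0\lesssim\Lambda+\ln\ln C$. By Lemma 2, an accurate run in round $t$ needs
$$\lesssim(\ell+\eta^{-2})(\Lambda+\ln t)(\rho+N)$$
pulls. For $C$ large enough and all $t\ge t_0$, both this number and $32\rho+N/\eta^2$ are at most $2^t$. By Proposition 1(a), every round $t\ge t_0$ that is not bad then stops the algorithm.

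The last round $\mathsf t$ thus satisfies $\mathbb P(\mathsf t\ge t)\le8^{-(t-t_0)_+}$. Given that round $t$ is reached, the event that it is bad contributes $O(L_t2^t)/(8L_t)=O(2^t)$ to its expected cost. Summing over rounds,
$$\mathbb E[\tau]\le(1+\eta)T_\eta\,\mathbb E[L_{\mathsf t}]+O\Big(\sum_t8^{-(t-t_0)_+}2^t\Big)\le(1+\eta)T_\eta\big(L+O(\Lambda)\big)+O(B).$$
Finally, $T_\eta\Lambda\lesssim\rho\Lambda\lesssim B$. ∎

### B.2 Proof of Theorem 2(ii)

Let $p$ be the rate of the grid that lies in $(p_*/2,p_*]$. Suppose that
$$2^t\ge C\ell_\varepsilon\ln(K\ell_\varepsilon)\big(\Gamma(p_*)+n_t\Gamma(1/r)\big)\tag{4}$$
for a large constant $C$. We show that attempt $(t,p)$ returns an answer with conditional probability at least $0.9$.

**The guess.** If $p=1$, then $Q$ contains $m$ arms of $[m+s]$. If $p<1$, the expected number of such arms in $Q$ is at least $20m$, so by Chernoff's bound there are at least $m$ of them with probability at least $0.99$. The mean $v$ of rank $m$ in $Q$ then lies in $[\mu_m-\varepsilon/4,\mu_m]$, so $g^Q\ge3d/4$.

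By Markov's inequality, $c(Q,d)\le100\,\Gamma(p_*)$ with probability at least $0.99$. By Lemmas 2 and 3 and inequality (4), with probability at least $0.97$ both events hold and the run is accurate and finishes. Assume this from now on.

Shift all estimates by a constant so that the arm of rank $m$ in $Q$ has estimate $v$. This changes neither $J$ nor $D$. Accuracy gives
$$|\hat\mu_a-\mu_a|\le0.01(2\varepsilon+|\mu_a-v|)\quad\text{for }a\in Q.$$
The maps $z\mapsto z\pm0.01(2\varepsilon+|z-v|)$ are increasing, so $|\hat v-v|\le0.02\varepsilon$. Three facts follow.

1. An arm of $Q$ with $\mu_a<v-0.05\varepsilon$ has $\hat\mu_a<\hat v$. So all arms of $J$ have mean at least $v-0.05\varepsilon$, and $J$ is correct.
2. An arm of $Q$ with $\mu_a\le v+0.5\varepsilon$ has $\hat\mu_a\le\hat v+0.545\varepsilon$. So $D\subseteq[m-r]$, and the audit rate is at most $1/r$.
3. An arm of $Q$ with $\mu_a>v+0.7\varepsilon$ has $\hat\mu_a>\hat v+0.65\varepsilon$, so it belongs to $D$.

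Call an arm *missed* if it lies outside $D$ and has mean above $v+0.7\varepsilon$. If $p=1$, no arm is missed. If $p<1$, then $r\ge3m/4$, so at most $m-r\le r/3$ arms are missed.

**The audits.** The sample $P$ contains no missed arm with probability at least $2/3$. The mean of rank $m$ in $J\cup P$ always lies in $[v-0.05\varepsilon,\mu_m]$, so $g^{J\cup P}\ge0.7d$. Moreover $\mathbb E[c(J\cup P,d)]\le\Gamma(1/r)$. As above, the run is accurate and finishes with probability at least $0.98$.

Suppose that both events hold. For $a\in P$ and $j\in J$, set
$$\alpha=v+0.7\varepsilon-\mu_a\ge0,\qquad\beta=\mu_j-v+0.05\varepsilon\ge0.$$
Then $\tilde h_a\le2\varepsilon+\alpha$ and $\tilde h_j\le2\varepsilon+\beta$. The left side of (3) is at most
$$0.75\varepsilon-\alpha-\beta+0.02(4\varepsilon+\alpha+\beta)\le\varepsilon .$$
Each audit therefore passes with conditional probability at least $0.64$. Since $n_t\ge120$, the Azuma–Hoeffding inequality shows that at least half pass with probability at least $0.99$.

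**Total cost.** We have $1\le\Gamma\le2Ke^{2\ell_\varepsilon}$ and $n_t\lesssim L+\ln R+\ln t$. So (4) holds for all $t\ge t_0$, for some $t_0$ with
$$2^{t_0}\lesssim\ell_\varepsilon\ln^2(K\ell_\varepsilon)\big(\Gamma(p_*)+\Gamma(1/r)L\big).$$
The attempts with index $t$ use at most $2R\,2^t$ pulls in total. They are reached with probability at most $10^{-(t-t_0)_+}$. Hence $\mathbb E[\tau]\lesssim R\,2^{t_0}$. ∎

## C LOWER BOUNDS

Let $\bar n_a$ be the expected number of pulls of arm $a$ under $\mu$. We may assume $\mathbb E[\tau]<\infty$. Consider Gaussian rewards and an event $F$, determined at time $\tau$, that has probability at most $\delta$ under means $\mu'$. Lemma 1 of Kaufmann et al. (2016) implies
$$\frac12\sum_a\bar n_a(\mu_a-\mu'_a)^2\ge\mathbb P_\mu(F)\,L-\ln2 .\tag{5}$$

### C.1 Proof of Theorem 3

Precede the algorithm by a uniformly random relabeling. The resulting algorithm is PAC and symmetric, and its expected sample complexity is the average in the statement.

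Let $W=\{a:|\mu_a-\mu_m|\le\varepsilon\}$, so that $|W|=\bar r+\bar s$. Call the arms above $W$ *high* and those below $W$ *bad*. A correct answer contains at least $\bar r$ arms of $W$. Note that $H_{\rm top}\ge\max(1,\bar r/4)/\varepsilon^2$.

**Step 1: the term $H_{\rm top}L$.** Let $z\ge\bar r$ be the largest integer such that
$$\mathbb P(\hat J\text{ is correct and }|\hat J\cap W|\ge z)\ge1/4.$$
Let $k=\max(1,\lfloor\bar s/z\rfloor)$. Then $k\le\bar s$ and $|W|/3\le kz\le|W|$.

Lower by $4\varepsilon$ the means of a $k$-subset $U$ of $W$. At least $m$ means remain at or above $\mu_m-\varepsilon$, and the lowered means are at most $\mu_m-3\varepsilon$. So any answer meeting $U$ becomes wrong. A uniformly random $U$ meets a given $z$-subset of $W$ with probability at least $1-e^{-1/3}>1/4$. It contains each arm with probability at most $1/z$. Averaging (5) over $U$ gives $8\varepsilon^2\,\mathbb E[\tau]/z\ge L/16-\ln2$, so
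$$\mathbb E[\tau]\gtrsim zL/\varepsilon^2.\tag{6}$$

Next, lower a single high arm $j$ by $3d_j$. Since $\bar s\ge1$, any answer containing $j$ becomes wrong. By (5),
$$\tfrac92\bar n_j\ge d_j^{-2}\big(\mathbb P(j\in\hat J)L-\ln2\big).$$
By the maximality of $z$, with probability at least $3/4-\delta\ge1/2$ the answer is correct and has at most $z$ arms in $W$. It then omits at most $z$ high arms. Write $S=\sum_{j\text{ high}}d_j^{-2}$. Summing over the high arms gives
$$\tfrac92\mathbb E[\tau]\ge\tfrac12(S-z/\varepsilon^2)L-S\ln2 .$$
Together with (6) and $H_{\rm top}\le S+z/\varepsilon^2$, this yields $\mathbb E[\tau]\gtrsim H_{\rm top}L$.

**Step 2: the term $H_{\rm low}L/\bar r$.** Let $I_1,I_2$ be disjoint $\bar r$-subsets of $\{m+1,\dots,K\}$. Alternative $k\in\{1,2\}$ raises each $a\in I_k$ by $2d_a$. Under it, $m$ means exceed $\mu_m+\varepsilon$, so every correct answer is contained in $[m-1]\cup I_k$. No answer is correct for both alternatives. Hence, for some $k$, the answer is wrong for alternative $k$ with $\mathbb P_\mu$-probability at least $1/2$. By (5),
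$$\sum_{a\in I_1\cup I_2}\bar n_ad_a^2\ge L/8.$$
So fewer than $2\bar r$ arms $a>m$ have $\bar n_ad_a^2<L/(8\bar r)$. This is also trivially true when $K-m<2\bar r$. Therefore
$$\mathbb E[\tau]\ge\frac{L}{8\bar r}\Big(H_{\rm low}-\frac{2\bar r}{\varepsilon^2}\Big),$$
and Step 1 absorbs the subtracted term.

**Step 3: the last term.** We adapt the truncation and swap argument of Simchowitz et al. (2017) to events of small probability. Put $q=\bar r/(2|W|)$ and $\lambda=\ln(4K)$. By averaging, some $j\in W$ satisfies $\mathbb P(\hat J\text{ is correct and }j\in\hat J)\ge q$. For a bad arm $b$, let $\pi_b$ be the probability that $b$ is the only bad arm in $\hat J$. Then $\sum_b\pi_b\le1$.

Fix a bad arm $b$ and let $\nu=\lfloor1/(\lambda d_b^2)\rfloor$. Halt the algorithm when it first requests a $(\nu+1)$-th pull of $j$ or of $b$. Define two events:

- $G$: it is halted because of $b$;
- $F$: it is halted because of $j$, or it finishes unhalted with a correct answer containing $j$.

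Then $\mathbb P(F)+\mathbb P(G)\ge q$. Let $\mathbb P'$ be the law when $\mu_j$ and $\mu_b$ are swapped; in $F$, "correct" still refers to $\mu$. Exchanging the labels $j$ and $b$ and using symmetry gives $\mathbb P'(F)\le\mathbb P(G)+\pi_b$.

The event $F$ depends on arms $j$ and $b$ only through their first $\nu$ rewards each. Let $Z$ be the likelihood ratio of these $2\nu$ rewards under $\mathbb P$ and $\mathbb P'$. Since $|\mu_j-\mu_b|\le d_b$,
$$\mathbb E'[Z^{1+\lambda}]\le e^{\lambda(1+\lambda)\nu d_b^2}\le e^{1+\lambda}.$$
Hölder's inequality gives $\mathbb P(F)\le e\,\mathbb P'(F)^{\lambda/(1+\lambda)}$. If $\mathbb P(F)\ge q/2$, then $\mathbb P(F)\ge e^{-\lambda}$, and so $\mathbb P'(F)\ge e^{-3}\mathbb P(F)\ge q/41$. Otherwise $\mathbb P(G)\ge q/2$. In both cases $\mathbb P(G)+\pi_b\ge q/41$.

All but at most $82/q$ bad arms have $\pi_b\le q/82$. Each of these has
$$\bar n_b\ge(\nu+1)\,\mathbb P(G)\ge\frac q{82\lambda d_b^2}.$$
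Hence $\frac q\lambda\sum_{b\text{ bad}}d_b^{-2}\lesssim\mathbb E[\tau]+\varepsilon^{-2}$. The other $\bar s$ arms contribute at most $q\bar s/\varepsilon^2\lesssim H_{\rm top}$ to $qH_{\rm low}$. With Step 1, we obtain $\mathbb E[\tau]\gtrsim qH_{\rm low}/\lambda$. ∎

### C.2 Proof of Proposition 2

Deciding whether a digraph has $m$ arcs that form an acyclic subgraph is NP-complete (feedback arc set; Karp, 1972). Take a digraph with $n_0$ vertices, none of them isolated. Create one arm per arc $(u,v)$, with feature $\mathbf e_u-\mathbf e_v$, and add a set $J_0$ of $m$ arms with feature $0$. Let $\varepsilon=1/(4n_0)$ and $\theta=0$. Rewards take values in $\{-1,1\}$, so the noise is $1$-sub-Gaussian, and under $\theta=0$ they are fair coins. Set $\delta=2^{-(n+3)}$ for an integer $n$ chosen below.

Suppose there is no acyclic subgraph with $m$ arcs. A point of $\mathrm{Alt}_\eta(J_0)$ would give positive means to $m$ arcs. This is impossible, because the features along a cycle sum to zero. So $T_\eta=0$. For some polynomially large $n$, the assumed bound gives $\mathbb E[\tau]\le n/4$, and hence $\mathbb P(\tau\le n)\ge3/4$.

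Suppose there is such a subgraph. Let $\theta'_u$ be $2\varepsilon$ times the position of $u$ in a reversed topological order of it. Under $\theta'$, at least $m$ means are at least $2\varepsilon$, so a correct answer contains only arms of positive mean. These means are multiples of $2\varepsilon$. Under $-\theta'$ the same arms have means at most $-2\varepsilon$, while the $m$-th largest mean is at least $0$. So no answer is correct for both $\theta'$ and $-\theta'$.

Under $\pm\theta'$ all means lie in $[-\frac12,\frac12]$. A history of at most $n$ pulls is therefore at most $2^n$ times more likely under $0$ than under either parameter. Thus $\mathbb P(\tau\le n)\le2^{n+1}\delta=1/4$.

Simulating an efficient algorithm for $n$ pulls would therefore decide the problem in BPP. ∎

### C.3 Proof of Proposition 3

**(a)** Take $\theta'\in\mathrm{Alt}_\eta([m])$ with $(j,I)$ as in (1), and put $u=\theta'-\theta$. Since $g_a\le5\varepsilon/4$, we have $u^\top(x_i-x_j)\ge\varepsilon/2$ for all $i\in I$. So either $u^\top x_j\le-\varepsilon/4$, or $u^\top x_i\ge\varepsilon/4$ for all $i\in I$. In the second case, $\|\sum_{i\in I}x_i\|^2\le2m$ gives $\|u\|^2\ge m\varepsilon^2/32$. In both cases the allocation
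$$w_a=\frac{32}{\varepsilon^2}\mathbb 1(a\le m)+\frac{64N}{Km\varepsilon^2}$$
satisfies $\|u\|_w^2\ge2$.

**(b)** Let $F_i$ be the event that $B_{i,j}(\tau)\le\varepsilon$ for some $j\ne i$. The stopping rule ensures that $\sum_i\mathbb P(F_i)\ge K-m\ge K/2$. Under $\theta+4\varepsilon x_i$, arm $i$ beats every other arm by at least $2\varepsilon-\varepsilon/4>\varepsilon$. By validity, $F_i$ has probability at most $\delta$ under that parameter. Summing (5) over $i$ gives
$$8\varepsilon^2\frac KN\,\mathbb E[\tau]=8\varepsilon^2\sum_{i,a}\bar n_a(x_a^\top x_i)^2\ge K\Big(\frac L2-\ln2\Big).\qquad∎$$

## D TECHNICAL LEMMAS

**Lemma 3.** *We have $\rho(A,h)\le N/\min_{a\in A}h_a^2$, and $c(A,h)$ is nondecreasing in $A$. Moreover, let $\beta\in(0,1]$ and $A'\subseteq A$. If $h'_a\ge\beta\min(1,h_a)$ on $A'$, then $c(A',h')\le5\beta^{-2}c(A,h)$.*

*Proof.* By Kiefer and Wolfowitz (1960), some $w^0$ with $|w^0|=N$ has $\|x_a\|_{w^0}^*\le1$ for all $a$. Scaling $w^0$ gives the first claim, and monotonicity is immediate.

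Let $w$ be optimal for $\rho(A,h)$. The allocation $w+4w^0$ bounds the norm of $x_a-x_b$ by $\min(1,h_a+h_b)\le(h'_a+h'_b)/\beta$ for $a,b\in A'$. Hence $\rho(A',h')\le\beta^{-2}(\rho(A,h)+4N)$. Also $1+(h'_a)^{-2}\le2\beta^{-2}(1+h_a^{-2})$. ∎

**Proof of Lemma 1.** The size bound follows from $|n(A,h)|\lesssim c(A,h)$.

For a batch $n$, the vector $\xi=V(n)^{1/2}(\hat\theta-\theta)$ is $1$-sub-Gaussian in every unit direction. Consider the pairs with $\|x_a-x_b\|_n^*<\infty$. We claim that, with probability at least $1-\gamma$, all of them satisfy
$$|(\hat\theta-\theta)^\top(x_a-x_b)|\le4\sqrt{\kappa+\ln(1/\gamma)}\ \|x_a-x_b\|_n^* .$$
If $\kappa=\ln K$, this is a union bound over the $K^2$ ordered pairs. If $\kappa=N$, a union bound over a $\frac12$-net of the unit sphere with at most $5^N$ points gives $\|\xi\|^2\le8(N\ln5+\ln(1/\gamma))$, and Cauchy–Schwarz applies.

For $a,b\in A$, the number of copies of $n(A,h)$ makes the right side at most $\eta(h_a+h_b)$. ∎

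**Proof of Lemma 2.** The risks of the batches sum to at most $\gamma$, so assume that all of them satisfy Lemma 1. This gives $|\hat\theta-\theta|_{A,h}\le\eta$. Write $g^A_{\min}=\varepsilon+v-v'=\min_ag_a^A$, and break ties between means in a fixed way.

We show by induction that the arms of ranks $m$ and $m'$ in $A$ belong to $A_i$ and have ranks $m-k$ and $m'-k$ there. Assume this at phase $i$. The errors $\hat\mu_a-\mu_a$ for $a\in A_i$ lie in an interval of length $e_i/4$. The errors $\hat v-v$ and $\hat v'-v'$ of the order statistics lie in the same interval. So the quantity tested in step 2 is within $e_i/4$ of $g^A_{\min}$, and the one tested in step 3 is within $e_i/4$ of $g_a^A$.

If the loop ends at this phase, then $g^A_{\min}>e_i/4$, so $h_a\le g_a^A$ on $A_i$.

Otherwise $g^A_{\min}\le3e_i/4$, so the arms of ranks $m$ and $m'$ are kept. A removed arm has $g_a^A>3e_i/4\ge h_a$. It also satisfies
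$$\max(\hat\mu_a-\hat v',\hat v-\hat\mu_a)>e_i-\varepsilon\ge e_i/2+\hat v-\hat v' .$$
There are two cases. If $\hat\mu_a>\hat v+e_i/2$, then $\mu_a>v$ and the arm is counted in $k$. If $\hat\mu_a<\hat v'-e_i/2$, then $\mu_a<v'$ and the arm is not counted. This completes the induction and proves $h\le g^A$.

Finally, an arm of $A_i$ with $i\ge1$ survived phase $i-1$, so $g_a^A\le\frac54e_{i-1}=\frac52e_i$. There are therefore $O(\ell_A)$ phases, and $h_a\ge\min(1,g_a^A)/10$ throughout. By Lemmas 1 and 3, each phase costs $\lesssim(\kappa+\ln(\ell_A/\gamma))\,c(A,g^A)$. The final batch costs $\lesssim\eta^{-2}(\kappa+\ln(1/\gamma))\,c(A,g^A)$. ∎
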